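# AN AGGREGATING ALGORITHM FOR THE PERISHABLE INVENTORY PROBLEM THAT ADAPTS TO EVERY CONVEX AMBIGUITY SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the multiperiod newsvendor problem with bounded stock levels, in which an adversary selects each period's demand distribution from a convex ambiguity set. We give a single deterministic strategy that does not know the set and observes only whether stock is left over. For every such set, its expected regret over $N$ periods against the best fixed stock level is $O((1+M)\ln N)$, where $M$ is the minimax regret of a newsvendor who knows the set and observes all demands. The constant does not depend on the set, and the factor $\ln N$ cannot be improved. The algorithm also competes with any bounded Lipschitz parametric class of time-dependent rules. For seasonal rules it is again minimax for every convex set, up to logarithmic factors and an additive term.

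**Keywords:** online learning; newsvendor problem; censored demand; ambiguity set; aggregating algorithm.

## 1. Introduction

A newsvendor buys a perishable product at the start of each period, sells what demand allows, and discards the rest. If the demand distribution is known, the best order is one of its quantiles. Otherwise the newsvendor has to learn, and is judged by *regret*: the shortfall of total profit from that of the best rule in a given class, chosen in hindsight.

The attainable regret depends on what is known about demand. Following Scarf [13], such knowledge is often expressed by an *ambiguity set* of possible distributions, for example those with a given mean and variance. In practice the set is itself a guess. Too small a set invalidates the guarantee, and too large a set leads to needlessly slow learning. We ask whether the newsvendor has to make this guess at all.

Levina, Levin, McGill, Nediak and Vovk [10] considered the two extreme cases. They showed that the Weak Aggregating Algorithm (WAA) of [7], given all past demands, has regret $O(\sqrt N\ln N)$ on every sequence against a parametric class of time-dependent rules. They also showed that its fixed-stock version converges to the optimal level when demands are independent and identically distributed (i.i.d.) with a regular distribution. Rates are known for several particular families of i.i.d. demand, both censored [6, 1] and uncensored [4]. Censored demand has also been studied for arbitrary sequences [11] and for two classes of changing distributions [3].

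In learning theory, [12] studies adversaries subject to known constraints. Adaptation to an unknown convex set of distributions was posed in [2]. That paper treats finitely many experts whose losses are all observed, and obtains rates that are optimal in terms of two summary parameters of the set. Second-order algorithms [9, 14] attain fast rates under a Bernstein condition around a fixed optimum [8], or when every conditional expected loss is curved [16]. A general ambiguity set has neither property. Its members may have different optimal levels, and the expected profit under a member may be linear on long intervals.

In this article we show that one algorithm serves all convex sets at once. Like the WAA, it orders a weighted average of the experts' recommendations. It borrows the mixture of learning rates from [9, 14], and the choice of the decision as a root of an equation from defensive forecasting [15]. The new element is a correction to each expert's weight, learned separately at every location and scale. There are infinitely many corrections, but we prove that every convex set admits a suitable choice with only a logarithmic sum of squares per scale. They are therefore cheap to learn.

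The contributions are as follows:

1. For any concave Lipschitz gain of a bounded scalar decision, and any process of outcomes, we bound regret by an explicit modulus of the convex hull of the distributions that Nature has used. For a single distribution, a closely related modulus appears in [17].
2. For the newsvendor with fixed or seasonal benchmark levels, the same modulus gives a lower bound for every convex set, even if the set is known and demands are observed.
3. Against fixed levels, ignorance of the set and censoring of demand thus cost together at most a factor $O(\ln N)$, up to an additive constant in the minimax regret. This factor is unavoidable.

The general algorithm is stated and analyzed in §2. The lower bounds and the main result for the newsvendor are in §3.

## 2. The General Local Aggregating Algorithm

There are three players: Master, Nature and Pool. Decisions lie in $[0,1]$, outcomes lie in a measurable space $\Omega$, and the experts are indexed by a set $\Theta$ with a prior probability measure $q$. The gain $\pi(\omega,\gamma)$ is concave and 1-Lipschitz in $\gamma$. More precisely, there is a measurable *slope* $s(\omega,v)\in[-1,1]$, nonincreasing in $v$, such that
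$$\pi(\omega,b)-\pi(\omega,a)=\int_a^b s(\omega,v)\,\mathrm dv .$$

**Prediction with expert advice and slope feedback**

FOR $n=1,2,\dots$:
  Pool announces recommendations $\gamma_n^\theta\in[0,1]$, measurable in $\theta$
  Master announces $\gamma_n\in[0,1]$
  Nature secretly selects a distribution $P_n$ and draws $\omega_n$ from it
  Master observes only $s_n:=s(\omega_n,\gamma_n)$
END FOR

The moves of Pool and Nature may depend measurably on everything that precedes them. Point masses are allowed, so the protocol involves no statistical assumption. Let $G_N$ and $G_N^\theta$ be the total gains of Master and of expert $\theta$ in the first $N$ rounds, and put $\Delta_N^\theta:=G_N^\theta-G_N$.

A *cell* is an interval $I=[(m-1)2^{-j},m2^{-j}]\subseteq[0,1]$ with integers $m$ and $j\ge3$. We attach at most two cells to a recommendation $u$ and a decision $\gamma\ne u$. For $j\ge3$ let
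$$\varphi_j:=\max\left\{0,\;1-\left|\log_2\left(2^{j-3}|u-\gamma|\right)\right|\right\}.$$
These numbers sum to 1, and at most two are positive. If $\varphi_j>0$, then $4\cdot2^{-j}<|u-\gamma|<16\cdot2^{-j}$. In that case, consider the cells of length $2^{-j}$ that lie on the same side of $u$ as $\gamma$, at distance at least $2^{-j}$ from $u$. Let $I$ be the one nearest to $u$; it lies between $u$ and $\gamma$. Set $k_I(u,\gamma):=|I|\varphi_j$. In all other cases, including $\gamma=u$, set $k_I(u,\gamma):=0$. Each $k_I$ is continuous in $\gamma$, and
$$\sum_I k_I(u,\gamma)\le\frac{|u-\gamma|}{4},\qquad \sum_I k_I(u,\gamma)\,|I|\ge\frac{(u-\gamma)^2}{256}.\tag{1}$$

Write $x_n^\theta:=\gamma_n^\theta-\gamma_n$ and $k_{n,I}^\theta:=k_I(\gamma_n^\theta,\gamma_n)$. Expert $\theta$ *uses* $I$ in round $n$ if $k_{n,I}^\theta>0$. Master maintains the sums
$$X_N^\theta:=\sum_{n=1}^N x_n^\theta s_n,\qquad V_N^\theta:=\sum_{n=1}^N (x_n^\theta)^2,\qquad A_{N,I}^\theta:=\sum_{n=1}^N k_{n,I}^\theta s_n .$$
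The learning rates are $\eta_i:=2^{-i}$, $i\ge2$, with prior weights $\nu_i:=1/(i(i-1))$. For each expert and rate define
$$W_n^{\theta,\eta}:=\exp\left(\eta X_n^\theta-2\eta^2V_n^\theta\right)\prod_I\cosh\left(\eta A_{n,I}^\theta\right),$$
$$\beta_n^{\theta,\eta}(\gamma):=\gamma_n^\theta-\gamma+\sum_I k_I(\gamma_n^\theta,\gamma)\tanh\left(\eta A_{n-1,I}^\theta\right).$$
The *Local Aggregating Algorithm* (LAA) takes $\gamma_n$ to be the smallest root in $[0,1]$ of
$$\sum_{i\ge2}\nu_i\eta_i\int_\Theta W_{n-1}^{\theta,\eta_i}\,\beta_n^{\theta,\eta_i}(\gamma)\,q(\mathrm d\theta)=0.\tag{2}$$
By (1), $\beta_n^{\theta,\eta}(\gamma)$ equals $\gamma_n^\theta-\gamma$ times a factor in $[3/4,5/4]$. The left-hand side of (2) is therefore nonnegative at 0 and nonpositive at 1. It is continuous by dominated convergence. So the root exists, and it is a weighted average of the recommendations.

The analysis compares the learned corrections $\tanh(\eta A_{n-1,I}^\theta)$ with fixed *multipliers* $\mu=(\mu_I)$, $\mu_I\in[-1,1]$. For $I=[a,b]$ put
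$$h_I(\omega,\mu_I):=\frac{1+\mu_I}{2}\,s(\omega,a)-\frac{1-\mu_I}{2}\,s(\omega,b),\qquad H_N^\theta(\mu):=\sum_{n=1}^N\sum_I k_{n,I}^\theta\,h_I(\omega_n,\mu_I).$$
Note that $|h_I|\le1$ and $h_I(\omega,0)\ge0$.

Given $N$ and a measurable $U\subseteq\Theta$ with $q(U)>0$, let $\langle\cdot\rangle$ denote the average over $\theta$ under $q(\cdot\mid U)$, and put
$$\ell:=12+\log_2N,\qquad \Lambda_0:=\ln\frac1{q(U)}+2\ln\ell .$$
Let $S(\mu)$ be the supremum over $\theta\in U$ of the sum of $\mu_I^2$ over the cells that $\theta$ uses in the first $N$ rounds.

**Lemma 1.** *On every sequence of outcomes, for all $N$, $U$, $\mu$ and $\eta=\eta_i$ with $2\le i\le\ell$, the LAA satisfies*
$$\langle\Delta_N\rangle\le\frac{\Lambda_0+S(\mu)}{\eta}+2\eta\langle V_N\rangle-\langle H_N(\mu)\rangle.\tag{3}$$

*Proof.* We first show that the total weight never increases. Fix $\theta,\eta,n$ and drop the indices of $x_n^\theta$ and $k_{n,I}^\theta$. Let $\sigma_I=\pm1$ be independent with means $\tanh(\eta A_{n-1,I}^\theta)$, and put $z:=\eta\,(x+\sum_Ik_I\sigma_I)\,s_n$. The addition formula for $\cosh$ gives
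$$W_n^{\theta,\eta}=W_{n-1}^{\theta,\eta}\;\mathbb E_\sigma\, e^{z-2\eta^2x^2}.$$
By (1), $|z|\le\frac54\eta|x|\le\frac12$, so $z^2\le2\eta^2x^2$. Since $e^{z-z^2}\le1+z$ for $z\ge-\frac12$,
$$W_n^{\theta,\eta}\le W_{n-1}^{\theta,\eta}\left(1+\eta\,\beta_n^{\theta,\eta}(\gamma_n)\,s_n\right).$$
Equation (2) and induction now give $\sum_i\nu_i\int W_N^{\theta,\eta_i}q(\mathrm d\theta)\le1$. Keeping one rate, restricting the integral to $U$ and applying Jensen's inequality, we obtain $\langle\ln W_N^{\theta,\eta}\rangle\le\Lambda_0$.

Next, for real $A$ and $\lambda\in[-1,1]$,
$$\ln\cosh A\ge\lambda A-\lambda^2.\tag{4}$$
Indeed, Jensen's inequality with weights $w_\pm=(1\pm\lambda)/2$ gives $\ln\cosh A\ge\lambda A-\sum_\pm w_\pm\ln(2w_\pm)$, and $\ln(2w_\pm)\le\pm\lambda$. Applying (4) to the used cells yields
$$\Big\langle X_N+\sum_I\mu_IA_{N,I}\Big\rangle\le\frac{\Lambda_0+S(\mu)}\eta+2\eta\langle V_N\rangle.\tag{5}$$

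It remains to relate the left-hand side of (5) to regret. Write $u=\gamma_n^\theta$, $\gamma=\gamma_n$, $s(v)=s(\omega_n,v)$ and $r=\pi(\omega_n,u)-\pi(\omega_n,\gamma)$. Concavity gives $r\le xs_n$. We claim that every used cell $I=[a,b]$, of length $\delta$, satisfies
$$r\le(x+\delta\mu_I)\,s_n-\delta\,h_I(\omega_n,\mu_I).\tag{6}$$
The right-hand side is affine in $\mu_I$, so it is enough to check $\mu_I=\pm1$.

Suppose that $\gamma\le a<b\le u-\delta$. For $\mu_I=1$ the right-hand side is $xs_n+\delta(s_n-s(a))\ge xs_n$. For $\mu_I=-1$ it is $(x-\delta)s_n+\delta s(b)$. This bounds $r=\int_\gamma^u s$, as is seen by splitting the integral at $u-\delta$.

Suppose instead that $u+\delta\le a<b\le\gamma$. For $\mu_I=-1$ the right-hand side is $xs_n+\delta(s(b)-s_n)\ge xs_n$. For $\mu_I=1$ it is $(x+\delta)s_n-\delta s(a)$. This bounds $r=-\int_u^\gamma s$, by splitting at $u+\delta$.

Average (6) with the weights $k_I/|I|$, which sum to 1 when $x\ne0$. Rounds with $x=0$ contribute nothing. Summing over $n$ gives $\Delta_N^\theta\le X_N^\theta+\sum_I\mu_IA_{N,I}^\theta-H_N^\theta(\mu)$, and (3) follows from (5). □

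Zero multipliers give a second-order bound of the kind proved in [9, 14].

**Corollary 1.** *On every sequence of outcomes, for all $N$ and $U$,*
$$\langle\Delta_N\rangle\le4\Lambda_0+4\sqrt{\Lambda_0\langle V_N\rangle}\qquad\text{and}\qquad\langle\Delta_N\rangle\le8\sqrt{\Lambda_0N}.$$

*Proof.* In (3), take $\mu=0$ and let $\eta$ be the largest power of two not exceeding $\min\{1/4,\sqrt{\Lambda_0/\langle V_N\rangle}\}$. Its index is at most $\ell$ because $V_N^\theta\le N$ and $\Lambda_0\ge1$. This proves the first inequality. The second follows from it if $\Lambda_0\le N$, and from $\Delta_N^\theta\le N$ otherwise. □

The next lemma is the central step. It provides multipliers that make $h_I$ positive in expectation under all members of a convex set simultaneously. Although there are $1/\delta$ cells of length $\delta$, the total cost of their multipliers in (3) is only logarithmic. Write $s(P,v)$ and $h_I(P,\mu_I)$ for the expectations under $P$.

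**Lemma 2.** *Let $\mathcal P$ be a nonempty convex set of distributions, $\rho>0$, and $\delta=2^{-j}$ with $j\ge3$. Suppose that*
$$\max\{|s(P,a)|,|s(P,b)|\}\ge\rho\,(b-a)\qquad\text{whenever }P\in\mathcal P,\ a,b\in[0,1],\ b-a\ge\delta.\tag{7}$$
*Then the cells of length $\delta$ have multipliers $\mu_I\in[-1,1]$ such that*
$$h_I(P,\mu_I)\ge\rho\delta\ \text{ for all }P\in\mathcal P,\qquad\text{and}\qquad\sum_{|I|=\delta}\mu_I^2\le8+\ln\frac1{\rho\delta}.$$

*Proof.* Put $\varepsilon:=\rho\delta$; by (7), $\varepsilon\le1$. Fix a cell $I=[a,b]$. Since slopes are nonincreasing, the maximum in (7) equals $\max\{s(P,a),-s(P,b)\}$. The convex planar set $\{(s(P,a),-s(P,b)):P\in\mathcal P\}$ is therefore disjoint from the quadrant $(-\infty,\varepsilon)^2$. A separating line has a nonnegative normal, which we scale to $(\frac{1+\lambda}2,\frac{1-\lambda}2)$ with $\lambda\in[-1,1]$. Then $h_I(P,\lambda)\ge\varepsilon$ for all $P\in\mathcal P$. Call such a $\lambda$ *feasible*. The feasible values form a closed interval; let $\mu_I$ be the one of least absolute value.

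Write $z_m=m\delta$ for $0\le m\le2^j$, and $\mu_m$ for the multiplier of $[z_{m-1},z_m]$. We bound the positive parts $\mu_m^+$. Let $m^*$ be the least $m$ such that $s(Q,z_m)\le0$ for some $Q\in\mathcal P$, and fix such a $Q$. If there is no such $m$, put $m^*:=2^j+1$.

First let $m<m^*$. Every $P\in\mathcal P$ has $s(P,z_{m^*-1})>0$. So (7), applied to $[z_{m-1},z_{m^*-1}]$, gives $s(P,z_{m-1})\ge(m^*-m)\varepsilon$. Moreover, for any cell $I=[a,b]$,
$$h_I(P,\lambda)=\lambda\,s(P,a)+\frac{1-\lambda}2\big(s(P,a)-s(P,b)\big)\ge\lambda\,s(P,a).$$
Hence $\lambda=1/(m^*-m)$ is feasible for the $m$th cell, and $\sum_{m<m^*}\mu_m^2\le\sum_{k\ge1}k^{-2}<2$.

Next consider the cells with $m>m^*$, if there are any. The numbers $t_m:=-s(Q,z_m)$, $m\ge m^*$, are nondecreasing and lie in $[0,1]$. Feasibility of $\mu_m$, tested on $Q$, says that
$$(1-\mu_m)\,t_m\ge2\varepsilon+(1+\mu_m)\,t_{m-1}.$$
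It follows that $\mu_m<1$ and $t_{m^*+1}\ge\varepsilon$. For $m\ge m^*+2$ it also follows that
$$\frac{t_m}{t_{m-1}}\ge\max\left\{1,\frac{1+\mu_m}{1-\mu_m}\right\}\ge e^{2\mu_m^+}.$$
The product of these ratios is at most $1/\varepsilon$. Therefore
$$\sum_{m\ge m^*+2}(\mu_m^+)^2\le\sum_{m\ge m^*+2}\mu_m^+\le\tfrac12\ln(1/\varepsilon).$$

The indices $m^*$ and $m^*+1$ contribute at most 2, so $\sum_m(\mu_m^+)^2\le4+\frac12\ln(1/\varepsilon)$. Replacing $s(\omega,v)$ by $-s(\omega,1-v)$ preserves (7), reflects the cells and changes the signs of their multipliers. The negative parts thus satisfy the same bound. □

We measure the difficulty of a convex set $\mathcal P$ by the modulus
$$\Psi_{\mathcal P}(t):=\sup_{P\in\mathcal P}\ \sup_{0\le a<b\le1}\ (b-a)\,\min\left\{\sqrt t,\ \frac1{\max\{|s(P,a)|,|s(P,b)|\}}\right\},\qquad t>0,\tag{8}$$
where $1/0=\infty$. It is large when some member of $\mathcal P$ makes the expected gain almost constant on a long interval. It is nondecreasing in $t$ and in $\mathcal P$, and $\min\{1,\sqrt t\}\le\Psi_{\mathcal P}(t)\le\sqrt t$.

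**Theorem 1.** *Let $\mathcal P_N$ be the convex hull of $P_1,\dots,P_N$, and let $0<\alpha<1$. For any behavior of Pool and Nature, with probability at least $1-\alpha$, the LAA satisfies, simultaneously for all $N$ and $U$,*
$$\langle\Delta_N\rangle\le2^{14}\sqrt{\Lambda_0\Lambda}\;\Psi_{\mathcal P_N}(N/\Lambda),\qquad\text{where }\ \Lambda:=\Lambda_0+\ln\frac1\alpha+\ell^2.\tag{9}$$
*If each expert in $U$ makes the same recommendation in every round, $\ell^2$ may be replaced by $\ell$.*

*Proof.* Define $\tilde H_N^\theta(\mu)$ like $H_N^\theta(\mu)$, with $P_n$ in place of $\omega_n$. Let $\sigma=(\sigma_I)$ now consist of independent fair signs, and put
$$Z_N:=\sum_{i\ge2}\nu_i\int_\Theta\mathbb E_\sigma\exp\left(\eta_i\big(\tilde H_N^\theta(\sigma)-H_N^\theta(\sigma)\big)-\eta_i^2V_N^\theta\right)q(\mathrm d\theta).$$
By (1), the $n$th term of $H_N^\theta(\sigma)$ has absolute value at most $|x_n^\theta|/4$. Its conditional mean is the $n$th term of $\tilde H_N^\theta(\sigma)$. By Hoeffding's lemma, $Z_N$ is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, $\sup_NZ_N\le1/\alpha$ with probability at least $1-\alpha$. We work on this event.

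The exponent is affine in $\sigma$ and involves only used cells, so $\mathbb E_\sigma$ produces a product of hyperbolic cosines. As in the derivation of (5), inequality (4) and Jensen's inequality give
$$\langle\tilde H_N(\mu)-H_N(\mu)\rangle\le\frac{\Lambda_0+S(\mu)+\ln(1/\alpha)}\eta+\eta\langle V_N\rangle .$$
Combining this with (3), we obtain
$$\langle\Delta_N\rangle\le\frac{2\Lambda_0+2S(\mu)+\ln(1/\alpha)}\eta+3\eta\langle V_N\rangle-\langle\tilde H_N(\mu)\rangle.\tag{10}$$
This holds for all $N$, $U$, $\mu$ and $\eta=\eta_i$ with $2\le i\le\ell$ at once. We may therefore choose $\mu$ and $\eta$ in hindsight.

Put $t:=N/\Lambda$ and $\Psi:=\Psi_{\mathcal P_N}(t)$. If $\Psi\ge\sqrt t/8$, then (9) follows from the second inequality of Corollary 1. Otherwise $1<t\le N$ and $\Psi\ge1$. Choose powers of two
$$\rho\in\left(\frac1{2\Psi},\frac1\Psi\right],\qquad\delta\in\left(\frac\Psi{\sqrt t},\frac{2\Psi}{\sqrt t}\right],\qquad\eta:=2^{-10}\rho .$$
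Then $\delta\le1/8$, and $\eta=\eta_i$ with $10\le i\le\ell$.

If $b-a\ge\delta$, then $(b-a)\sqrt t>\Psi$, so (8) forces (7) for $\mathcal P_N$. Take the multipliers from Lemma 2 for each cell length from $1/8$ down to $\delta$, and take $\mu_I=0$ for shorter cells. Since $\delta>N^{-1/2}$, at most $\ell/2$ lengths are involved. Each contributes at most $8+\ln(2\sqrt N)\le\ell$ to $S(\mu)$, so $S(\mu)\le\ell^2$. An expert with a constant recommendation uses at most two cells of each length, and for such experts $S(\mu)\le\ell$. In either case the numerator in (10) is at most $2\Lambda$.

For the shorter cells, $h_I(P_n,0)\ge0$ and $\sum_{|I|<\delta}k_{n,I}^\theta|I|\le\delta^2/4$. Lemma 2 and (1) thus give
$$\tilde H_N^\theta(\mu)\ge\rho\left(\frac{V_N^\theta}{256}-\frac{N\delta^2}4\right)\ge4\eta V_N^\theta-\Lambda\Psi .$$
As $\Psi\le1/\eta$, substitution into (10) yields
$$\langle\Delta_N\rangle+\eta\langle V_N\rangle\le3\Lambda/\eta .$$
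If $\langle\Delta_N\rangle\le0$, there is nothing to prove. Otherwise $\langle V_N\rangle\le3\Lambda/\eta^2\le3\cdot2^{22}\Lambda\Psi^2$. The first inequality of Corollary 1 then gives
$$\langle\Delta_N\rangle\le4\Lambda_0+2^{13}\sqrt{3\Lambda_0\Lambda}\,\Psi\le2^{14}\sqrt{\Lambda_0\Lambda}\,\Psi .$$
□

## 3. The Local Aggregating Algorithm for the Newsvendor Problem

A unit costs $c$ and sells for $p$, where $0<c<p$, and stock levels lie in $[0,B]$. We choose units so that $p=B=1$; regrets in the original units are obtained by multiplying by $pB$. With the critical fractile $\tau:=(p-c)/p$, the profit from stock $y$ and demand $D$, and its slope, are
$$\pi(D,y)=\min(y,D)-(1-\tau)y,\qquad s(D,y)=\tau-\mathbf 1\{D<y\}.$$
The LAA therefore needs to know only whether stock was left over. In (8) we have $s(P,y)=\tau-F_P(y)$, where $F_P(y):=P(D<y)$.

An *ambiguity set* is any nonempty convex set $\mathcal P$ of demand distributions. Convexity is natural here, since an adversary who can select two distributions can also randomize between them.

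**Newsvending protocol with an ambiguity set**

FOR $n=1,2,\dots$:
  Newsvendor stocks $y_n\in[0,1]$
  Nature, knowing the past and $y_n$, selects $P_n\in\mathcal P$ and draws $D_n$ from it
  Newsvendor earns $\pi(D_n,y_n)$ and is told only whether $D_n<y_n$
END FOR

As in [10], the experts are stocking rules $\gamma_n^\theta\in[0,1]$, indexed by a box $\Xi\subset\mathbb R^d$ of diameter $R$ and $K$-Lipschitz in $\theta$ for every $n$. *Seasonal* rules have $\Xi=[0,1]^d$ and cycle through the $d$ coordinates of $\theta$, so that $K=1$ and $R=\sqrt d$. *Fixed-stock* rules are the case $d=1$.

The regret of a strategy on $\mathcal P$ is
$$\operatorname{Reg}_N(\mathcal P):=\max_{n\le N}\ \sup\ \mathbb E\Big[\sup_{\theta\in\Xi}G_n^\theta-G_n\Big],$$
where the first supremum is over all behaviors of Nature in this protocol. The maximum over $n$ allows selling to end at any date up to $N$.

Our yardstick is the *informed minimax regret* $M_N(\mathcal P)$. It is the infimum of $\operatorname{Reg}_N(\mathcal P)$ over all strategies, possibly randomized, that know $\mathcal P$ and $N$ and observe every demand in full.

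**3.1. The case of fixed-stock and seasonal experts.** For fixed-stock experts and a known horizon $N$, the LAA can be implemented with finite sums. It suffices to keep the levels $0,1/N,\dots,1$, which changes regret by at most 1, and the rates with $i\le\ell$. Each expert has at most two active cells, so one evaluation of (2) takes $O(N\ell)$ operations. The functions $\beta_n^{\theta,\eta}$ are 2-Lipschitz, so $O(\ell)$ bisection steps bring the left-hand side of (2) within $1/N$ of zero. The total weight then stays at most 2, which only adds $\ln2$ to $\Lambda_0$.

We now show that $\Psi_{\mathcal P}$ limits the performance of every strategy, however well informed.

**Proposition 1.** *Let $\kappa:=\tau(1-\tau)/36$. For seasonal rules with $1\le d\le N$ and every ambiguity set $\mathcal P$,*
$$d+M_N(\mathcal P)\ge\kappa^2\,d\,\Psi_{\mathcal P}(N/d).$$

*Proof.* Fix $P\in\mathcal P$ and $a<b$, and let $\varepsilon:=\max\{|s(P,a)|,|s(P,b)|\}$. We bound the corresponding term of (8). Let demands be i.i.d. with distribution $P$. In expectation no strategy earns more per period than $\pi^*:=\max_y\mathbb E\,\pi(D,y)$, so $M_N(\mathcal P)\ge0$. If $\varepsilon>\kappa$, the term is at most $1/\kappa$, and this observation suffices.

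Let $\varepsilon\le\kappa$. Enlarge $[a,b]$ to the closure of $\{y\in[0,1]:|s(P,y)|\le\varepsilon\}$, and put $\delta:=b-a$. The expected profit increases to the left of $a$ and decreases to the right of $b$. Hence both levels $a$ and $b$ earn at least $\pi^*-\delta\varepsilon$ in expectation.

The variable $\xi:=(\pi(D,b)-\pi(D,a))/\delta$ lies in $[\tau-1,\tau]$ and has $|\mathbb E\xi|\le\varepsilon$. It equals $\tau-1$ when $D\le a$, which has probability at least $\tau-\varepsilon$. It equals $\tau$ when $D\ge b$, which has probability at least $1-\tau-\varepsilon$. Its variance $v$ is at least the product of these probabilities, so $9\kappa\le v\le1/4$.

A sum $T$ of $m$ independent centered copies of $\xi$ has $\mathbb ET^2=mv$ and $\mathbb ET^4\le mv+3m^2v^2\le2m^2v$. By Hölder's inequality,
$$\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge v\sqrt{m/2}\ge6\kappa\sqrt m .$$
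The larger of two numbers is their mean plus half their distance. Over $m$ periods, the better of the levels $a$ and $b$ therefore earns in expectation at least
$$m(\pi^*-\delta\varepsilon)+\frac\delta2\left(6\kappa\sqrt m-m\varepsilon\right)=m\pi^*+\delta\left(3\kappa\sqrt m-\tfrac32m\varepsilon\right).$$

Take $m:=\lfloor\min\{N/d,\kappa^2/\varepsilon^2\}\rfloor\ge1$, so that $m\varepsilon\le\kappa\sqrt m$. After $md\le N$ periods, a seasonal rule can take the better level in each of the $d$ seasons. Consequently
$$M_N(\mathcal P)\ge\tfrac32\,\kappa\,d\,\delta\sqrt m\ge\kappa^2d\,\delta\min\left\{\sqrt{N/d},\,1/\varepsilon\right\}.$$
Taking the supremum over $P$ and the original $a,b$ completes the proof. □

Not knowing the ambiguity set does have a price. The logarithmic lower bound in the next statement is of the type established in [1]; we include a proof for the present setting.

**Proposition 2.** *For fixed-stock rules there is a constant $C_\tau$ with the following property. For every $N$ and every strategy, even a randomized one that observes all demands, some distribution $P$ satisfies*
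$$M_N(\{P\})\le C_\tau\qquad\text{and}\qquad\operatorname{Reg}_N(\{P\})\ge(\ln N)/C_\tau .$$

*Proof.* For $w\in[\tau,(1+\tau)/2]$, let $P^w$ have density $2w$ on $[0,1/2)$ and $2(1-w)$ on $[1/2,1]$. The density is at least $f:=\min\{2\tau,1-\tau\}$, and the optimal level is $y^*(w)=\tau/(2w)$.

Put $T_n(y):=\sum_{m\le n}s(D_m,y)$. The regret of always stocking $y^*$ is at most
$$\int_{y^*}^1T_n(y)^+\,\mathrm dy+\int_0^{y^*}(-T_n(y))^+\,\mathrm dy.$$
By Hoeffding's inequality, each integrand has expectation at most $\sqrt n\,e^{-2nf^2(y-y^*)^2}$. Integration gives $M_N(\{P^w\})\le2/f$.

Now draw $w$ from a fixed smooth prior density that vanishes at the endpoints and has finite Fisher information $J$. One demand carries Fisher information $1/(w(1-w))\le J_1:=2/(\tau(1-\tau))$. The van Trees inequality [5] states that any estimator $y_n$ based on $n-1$ demands satisfies
$$\mathbb E\,(y_n-y^*(w))^2\ge\frac{\left(\mathbb E\,\mathrm dy^*/\mathrm dw\right)^2}{(n-1)J_1+J}\ge\frac{\tau^2/4}{(n-1)J_1+J}.$$
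Stocking $y_n$ instead of $y^*$ loses at least $f(y_n-y^*)^2/2$ in expected profit. Summing over $n\le N$ proves the second inequality on average over $w$, and hence for some $w$. □

**3.2. Main Result.** The strategy in the following theorem is deterministic and sees one bit per period. It is given neither $N$ nor any information about $\mathcal P$. Below, $C$ is an absolute constant and $C_\tau$ depends only on $\tau$.

**Theorem 2.** *Let Newsvendor run the LAA with the uniform prior on a class $\Xi$ as above, and put $L:=\ln(3N(1+KR))$. On every demand sequence and for every $N$,*
$$\sup_{\theta\in\Xi}G_N^\theta-G_N\le C\sqrt{dLN}.\tag{11}$$
*For every $N$ and every convex ambiguity set $\mathcal P$,*
$$\operatorname{Reg}_N(\mathcal P)\le C\left(dL+\sqrt d\,L^{3/2}\right)\Psi_{\mathcal P}\!\left(\frac N{dL}\right).\tag{12}$$
*For seasonal rules with $d\le N$, the right-hand side is at most $C_\tau\ln^{3/2}(2N)\,(d+M_N(\mathcal P))$. For fixed-stock rules,*
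$$\operatorname{Reg}_N(\mathcal P)\le CL\,\Psi_{\mathcal P}(N/L)\le C_\tau\ln(2N)\,\big(1+M_N(\mathcal P)\big).\tag{13}$$
*No strategy, even one observing all demands, satisfies the last bound for all $\mathcal P$ with a factor $o(\ln N)$.*

*Proof.* Given $\theta\in\Xi$, let $U\subseteq\Xi$ be a box containing $\theta$ whose sides are $e^{-L}$ times those of $\Xi$. Then $\ln(1/q(U))=dL$. The recommendations of the rules in $U$ differ by at most $KRe^{-L}\le1/N$, so $\Delta_n^\theta\le1+\langle\Delta_n\rangle$ for all $n\le N$. At each such horizon $n$ we have $\ell=O(L)$ and $dL\le\Lambda_0=O(dL)$. Corollary 1 now gives (11).

Since $\mathcal P$ is convex, it contains $\mathcal P_n$. Also $\Lambda\ge dL$, so
$$\Psi_{\mathcal P_n}(n/\Lambda)\le\Psi:=\Psi_{\mathcal P}(N/(dL)).$$
By Theorem 1, with probability at least $1-\alpha$, all $n\le N$ and $\theta\in\Xi$ satisfy
$$\Delta_n^\theta\le1+C'\sqrt{dL\left(dL+L^2+\ln(1/\alpha)\right)}\;\Psi$$
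for an absolute constant $C'$. Integrate this tail bound over $\alpha\in(0,1)$. The additive 1 is absorbed because $dL\Psi\ge1$, and (12) follows. For fixed-stock rules, the last sentence of Theorem 1 replaces $L^2$ by $L$, which gives the first inequality of (13).

For seasonal rules with $d\le N$ we have $L=O(\ln 2N)$. Proposition 1 gives $d\Psi\le d\,\Psi_{\mathcal P}(N/d)\le\kappa^{-2}(d+M_N(\mathcal P))$. This proves both comparisons with $M_N(\mathcal P)$. The final assertion is Proposition 2. □

For large finite pools, the logarithmic factors disappear from the worst case over pools. With $2^d$ experts, a uniform prior and $\ell^2\le d\le N$, Theorem 1 gives expected regret $O(d\,\Psi_{\mathcal P}(N/d))$, since $\Psi_{\mathcal P}(2t)\le\sqrt2\,\Psi_{\mathcal P}(t)$. The proof of Proposition 1 uses only $2^d$ rules. It therefore matches this rate for every $\mathcal P$, up to a factor depending on $\tau$ and an additive $d$.

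Rates for particular models now reduce to an estimate of (8). The table lists upper bounds for fixed-stock rules, all attained by the same strategy. Constants may depend on $\tau$, $f$ and $r$.

| Ambiguity set | $\Psi_{\mathcal P}(t)$ | Regret |
|---|---|---|
| All distributions | $\sqrt t$ | $\sqrt{NL}$ |
| Given mean and variance $\sigma^2$ | $1+\sigma\sqrt t$ | $L+\sigma\sqrt{NL}$ |
| $F(b)-F(a)\ge f(b-a)-\varepsilon$ for all $0\le a<b\le1$ | $1+\varepsilon\sqrt t$ | $L+\varepsilon\sqrt{NL}$ |
| $\int_0^1\lvert F-F_0\rvert\le\varepsilon$, where $F_0$ has density at least $f$ on $[0,1]$ | $1+\sqrt{\varepsilon t}$ | $L+\sqrt{\varepsilon NL}$ |
| One distribution with $\lvert F(y)-\tau\rvert\ge f\lvert y-y^*\rvert^r$, $r\ge1$ | $t^{(r-1)/(2r)}$ | $N^{(r-1)/(2r)}L^{(r+1)/(2r)}$ |

To verify the entries, suppose that $|F-\tau|\le\zeta$ on an interval of length $\delta$.

- In the second row, Chebyshev's inequality gives $\delta=O(\sigma)$ unless $\zeta>\frac12\min\{\tau,1-\tau\}$.
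- In the third row, $2\zeta\ge f\delta-\varepsilon$.
- In the fourth row, $\zeta\delta\ge f\delta^2/4-\varepsilon$.
- In the fifth row, $\zeta\ge f(\delta/2)^r$.

The third row includes contamination neighborhoods of densities bounded below, and the fourth includes Wasserstein balls around them.

The modulus can be bounded without a common optimum or uniform curvature. For example, let $\tau=1/2$ and let $\mathcal P$ consist of the mixtures of the uniform distributions on $[0,1/4]$ and on $[0,1]$. The optimal level ranges over $[1/8,1/2]$, and the expected profit under the first distribution is linear on $[1/4,1]$. Each mixture either has density at least $1/3$ on $[0,1]$, or has density at least 1 on $[0,1/4]$ and $F(1/4)>3/4$. Hence $\Psi_{\mathcal P}\le6$. On any set with bounded modulus, (12) gives regret $O(\ln^{3/2}N)$ against a fixed parametric class, such as the Gompertz rules of [10], however Nature moves within the set.

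The results have some limitations. The numerical constant in (9) is large, and we have not tried to reduce it. The lower bound concerns fixed and seasonal rules, and a particular parametric class may be easier. For general classes, the integrals in (2) must be computed numerically, as with the WAA. Finally, the factor $\ln N$ is sharp for fixed-stock rules, but we do not know whether the factor $\ln^{3/2}N$ for seasonal rules can be lowered.
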